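\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{bm}
\usepackage{booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\parabegin}[1]{\vspace{3pt}\noindent\textbf{#1}}

\title{A Short Proof of Full Expressiveness\\ for Bilinear Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{
\begin{abstract}
A scoring function for knowledge graphs (KGs) is fully expressive if it can fit
every KG exactly. Zhang, Yao and Kwok showed that the bilinear model with a
$K\times K$ structure matrix $\bm A$ has this property when it admits both a
symmetric and a skew-symmetric relation matrix, tacitly nonzero. Their proof
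takes four lemmas and the spectral theorem. In this paper, we give a much
shorter proof, which consists of one choice of two vectors in $\R^K$ and one
polarization identity. It reaches the same embedding dimension,
$2K|\mathcal E||\mathcal R|$, under a weaker hypothesis. In fact, the model is
fully expressive if and only if $\bm A^\top\neq\pm\bm A$, and then $2K$ times
the tensor rank of the KG is a sufficient dimension.
\end{abstract}

\begin{IEEEkeywords}
Knowledge graph, Bilinear model, Expressiveness, Polarization identity
\end{IEEEkeywords}
}

\maketitle

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{knowledge} graph (KG) records facts as triples $(h,r,t)$, each
saying that relation $r$ links a head entity $h$ to a tail entity $t$. An
embedding model attaches a vector to every entity and relation, and a
\emph{scoring function} turns the three vectors of a triple into a number. The
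first theoretical question about such a function is whether it can reproduce an
arbitrary KG. The obstacle is that an entity has a single vector, which must
serve it both as a head and as a tail.

Zhang, Yao and Kwok~\cite{autoblm}, extending AutoSF~\cite{autosf}, describe a
large family of bilinear models (BLMs) by small integer matrices $\bm A$. The
family contains DistMult~\cite{distmult}, ComplEx~\cite{complex},
Analogy~\cite{analogy}, SimplE~\cite{simple} and QuatE~\cite{quate}. Their main
theorem \cite[Proposition~1]{autoblm} gives a condition on $\bm A$ under which
every KG can be reproduced. We revisit this theorem, with the following
contributions:
\begin{itemize}[leftmargin=10pt,itemsep=1pt]
\item We give a short, self-contained proof, in which all embeddings are
written down by a single formula. The dimension bound of~\cite{autoblm} is
retained, and is improved for KGs of low rank.
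\item The same argument identifies all fully expressive structures. They are
the $\bm A$'s that are neither symmetric nor skew-symmetric.
\end{itemize}

\vspace{3pt}
\noindent\textit{Differences with the Original Proof.}
The proof in \cite[Appendix~A.1]{autoblm} is the only earlier one we know for
the whole family. Three of its ingredients are no longer needed.
\begin{enumerate}[leftmargin=*]
\item \textit{Splitting.} There, each adjacency matrix is split into symmetric
and skew-symmetric parts, which get separate constructions (Lemmas~1 and~2).
Here, the KG is encoded directly.
\item \textit{Diagonalization.} There, the symmetric part needs the spectral
theorem and two cases, according to the diagonal of the relation matrix. Here,
there are no cases, and the entries of the KG are simply copied into the
embeddings as coefficients.
\item \textit{Merging.} There, the partial embeddings are interleaved twice,
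over the two parts and over the relations (Lemmas~3 and~4). Here, one sum
covers all relations at once.
\end{enumerate}

\parabegin{Notations.}
We keep the symbols of~\cite{autoblm}. The finite sets of entities and
relations are $\mathcal E$ and $\mathcal R$, and $\bm e,\bm h,\bm r,\bm t$ are
the embeddings of $e,h,r,t$. We write $\delta$ for the Kronecker delta, and
$\bm A^\top\neq\pm\bm A$ when $\bm A^\top$ equals neither $\bm A$ nor $-\bm A$.

\section{Background and Related Works}
\label{sec:related}

\subsection{Expressiveness of Scoring Functions}

We identify a KG with the tensor
$\mathbf G\in\{0,1\}^{|\mathcal E|\times|\mathcal R|\times|\mathcal E|}$ whose
ones mark its triples.

\begin{definition}[Expressiveness~\cite{complex,autoblm}]
A scoring function $f$ is \emph{fully expressive} if every KG $\mathbf G$ has
embeddings, of some finite dimension, with $f(h,r,t)=G_{hrt}$ for all
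$h,t\in\mathcal E$ and $r\in\mathcal R$.
\end{definition}

\parabegin{Spectral Constructions.}
Trouillon et al.~\cite{complex} prove that ComplEx is fully expressive by
diagonalizing one normal matrix per relation and concatenating the results.
They also show that a single relation of rank $n$ needs at most $2n$ complex
coordinates. Wang et al.~\cite{wang} use this decomposition in their comparison
of BLMs. The proof in~\cite{autoblm} is also of the spectral type.

\parabegin{Direct Constructions.}
A canonical polyadic (CP) decomposition~\cite{hitchcock} of length $n$ is an
expression
\begin{equation}
G_{hrt}=\sum\nolimits_{\ell=1}^{n}a_{h\ell}\,c_{r\ell}\,b_{t\ell}
\label{eq:cp}
\end{equation}
with real factors. The least such $n$ is the rank of $\mathbf G$. Every tensor
has a decomposition of length $|\mathcal E||\mathcal R|$, namely
\begin{equation}
G_{hrt}=\sum\nolimits_{(p,q)\in\mathcal E\times\mathcal R}
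\delta_{hp}\,\delta_{rq}\,G_{pqt}.
\label{eq:onehot}
\end{equation}
We borrow the use of \eqref{eq:onehot} from Kazemi and Poole
\cite[Proposition~1]{simple}, who apply it to SimplE. That model keeps separate
head and tail vectors for each entity, so it contains \eqref{eq:cp} by design.
Our task is to obtain \eqref{eq:cp} from a structure that has no such
separation built in.

\subsection{Bilinear Forms}

Two classical ideas are used. The first is polarization: evaluating a form on a
sum and on a difference, and subtracting, leaves only the cross terms. The
second is that orthogonality with respect to a real bilinear form is a
symmetric relation only if the form is symmetric or skew-symmetric (see
\cite[Chapter~III]{artin}). Lemma~\ref{lm:pair} is this known fact, and we
prove it in full.

\section{Fully Expressive Bilinear Models}
\label{sec:main}

\subsection{A Coordinate-wise View of BLM}
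\label{ssec:view}

\begin{definition}[Unified Bilinear Model~\cite{autoblm}]
Fix a \emph{structure matrix} $\bm A\in\{0,\pm1,\dots,\pm K\}^{K\times K}$. Cut
each embedding $\bm x\in\R^d$ into chunks $\bm x_1,\dots,\bm x_K\in\R^{d/K}$.
Let $g_K(\bm A,\bm r)$ be the $d\times d$ matrix whose $(i,j)$-th block is
$\sign(A_{ij})\diag(\bm r_{|A_{ij}|})$, or zero when $A_{ij}=0$. The score of a
triple is
\[
f_{\bm A}(h,r,t)=\bm h^\top g_K(\bm A,\bm r)\,\bm t .
\]
\end{definition}

Let $\bm x^{(s)}\in\R^K$ collect the $s$-th coordinates of the $K$ chunks of
$\bm x$. We call it a \emph{slot} of $\bm x$. An embedding is specified by
choosing its $d/K$ slots freely. As the blocks of $g_K(\bm A,\bm r)$ are
diagonal, different slots do not interact:
\begin{equation}
f_{\bm A}(h,r,t)=\sum\nolimits_{s}
(\bm h^{(s)})^\top g_K(\bm A,\bm r^{(s)})\,\bm t^{(s)} .
\label{eq:slots}
\end{equation}
This regrouping also appears in \cite[Section~3.1]{ivr}.

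We need only one kind of relation slot. Put $\bm k=[1,2,\dots,K]^\top$. Since
$\sign(A_{ij})\,|A_{ij}|=A_{ij}$, we have
\begin{equation}
g_K(\bm A,c\,\bm k)=c\,\bm A\qquad\text{for all }c\in\R .
\label{eq:self}
\end{equation}
Thus $\bm A$, which is introduced as a table of indices, is itself a bilinear
form that the model can use.

\subsection{Expressive Structures}
\label{ssec:criterion}

The next Proposition shows that this one form decides expressiveness. It is
proved in Appendix~\ref{app:main}.

\begin{prop}
\label{pr:main}
$f_{\bm A}$ is fully expressive if and only if $\bm A^\top\neq\pm\bm A$. In
that case, every real tensor of the form \eqref{eq:cp} is reproduced exactly in
dimension $d=2Kn$. In particular, $d=2K|\mathcal E||\mathcal R|$ always
suffices.
\end{prop}

The idea is to find $\bm u,\bm v\in\R^K$ with $\bm u^\top\bm A\bm v=1$ and
$\bm v^\top\bm A\bm u=0$. An entity stores its head factor along $\bm u$ and
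its tail factor along $\bm v$. A second slot, in which the signs of $\bm v$ and
of the relation are reversed, cancels the unwanted terms in
$\bm u^\top\bm A\bm u$ and $\bm v^\top\bm A\bm v$.

The theorem of Zhang, Yao and Kwok follows at once, with the dimension that
their proof provides (Appendix~\ref{app:zyk}). As in~\cite{autoblm}, let
$\mathcal C=\{0,\pm1,\dots,\pm K\}^K\setminus\{\bm 0\}$.

\begin{prop}[{\cite[Proposition~1]{autoblm}}]
\label{pr:zyk}
Suppose that $\hat{\bm r},\breve{\bm r}\in\mathcal C$ satisfy
\begin{enumerate}
\item $g_K(\bm A,\hat{\bm r})$ is nonzero and symmetric, and
\item $g_K(\bm A,\breve{\bm r})$ is nonzero and skew-symmetric.
\end{enumerate}
Then $f_{\bm A}$ is fully expressive, with $d=2K|\mathcal E||\mathcal R|$.
\end{prop}

\subsection{Comparison of the Conditions}
\label{ssec:compare}

\subsubsection{Nonzero Relation Matrices}

The word ``nonzero'' is not printed in \cite[Proposition~1]{autoblm}, but the
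proof there assumes it, since Lemmas~1 and~2 each select a nonzero entry of the
matrix in question. It holds automatically when each of $1,\dots,K$ occurs
among the $|A_{ij}|$'s. This is so for every structure that passes the filter
in \cite[Algorithm~1]{autoblm}.

In general, the word cannot be omitted. Take $K=2$, $\bm A=\bm I$,
$\hat{\bm r}=[1,0]^\top$ and $\breve{\bm r}=[0,1]^\top$. The two relation
matrices are $\bm I$ and $\bm 0$, which are symmetric and skew-symmetric
respectively, yet $f_{\bm A}(h,r,t)=f_{\bm A}(t,r,h)$ always. Nothing is lost
by the correction. Proposition~\ref{pr:main} covers every $\bm A$ for which the
conclusion is true.

\subsubsection{Necessity}

The two conditions of Proposition~\ref{pr:zyk} are announced in~\cite{autoblm}
as necessary and sufficient, although only sufficiency is stated and proved.
They are not necessary. Consider
\[
\bm A=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad
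g_2(\bm A,\bm r)=\begin{bmatrix}r_1&r_2\\0&r_1\end{bmatrix}.
\]
The matrix on the right is skew-symmetric only for $\bm r=\bm 0$. Still,
$f_{\bm A}$ is fully expressive by Proposition~\ref{pr:main}.

\section{Conclusion}

In this paper, we reprove the full expressiveness of unified BLMs by showing
that two slots of the model compute one term of a CP decomposition. This works
whenever the structure matrix is neither symmetric nor skew-symmetric, and no
other structure is fully expressive. Expressiveness can therefore be tested by
comparing $\bm A$ with its transpose, with no search over $\mathcal C$.

\appendices

\section{Proofs}

\subsection{Proposition~\ref{pr:main}}
\label{app:main}

\subsubsection{Auxiliary Lemma}

\begin{lemma}
\label{lm:pair}
If $\bm A^\top\neq\pm\bm A$, there are $\bm u,\bm v\in\R^K$ with
$\bm u^\top\bm A\bm v=1$ and $\bm v^\top\bm A\bm u=0$.
\end{lemma}

\begin{proof}
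By hypothesis, $\bm v^\top\bm A\bm v$ and $\|\bm A\bm v-\bm A^\top\bm v\|^2$
are nonzero polynomials in $\bm v$. Fix a $\bm v$ at which their product does
not vanish. Then $\bm A\bm v$ is not a multiple of $\bm A^\top\bm v$, because
multiplying $\bm A\bm v=\lambda\bm A^\top\bm v$ by $\bm v^\top$ would force
$\lambda=1$. Hence some $\bm u$ is orthogonal to $\bm A^\top\bm v$ and has
inner product $1$ with $\bm A\bm v$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:main}}

\begin{proof}
Let $\bm A^\top\neq\pm\bm A$, and take $\bm u,\bm v$ from Lemma~\ref{lm:pair}.
For all real $a,b,a',b'$,
\begin{align}
&(a\bm u+b\bm v)^\top\bm A\,(a'\bm u+b'\bm v)\notag\\
&\qquad-(a\bm u-b\bm v)^\top\bm A\,(a'\bm u-b'\bm v)\notag\\
&=2ab'\,\bm u^\top\bm A\bm v+2ba'\,\bm v^\top\bm A\bm u=2ab'.
\label{eq:polar}
\end{align}
Given \eqref{eq:cp}, use $2n$ slots, indexed by $(\ell,+)$ and $(\ell,-)$. For
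$e\in\mathcal E$ and $r\in\mathcal R$, set
\[
\bm e^{(\ell,\pm)}=a_{e\ell}\,\bm u\pm b_{e\ell}\,\bm v,
\qquad
\bm r^{(\ell,\pm)}=\pm\tfrac12\,c_{r\ell}\,\bm k .
\]
By \eqref{eq:slots}, \eqref{eq:self} and \eqref{eq:polar},
\[
f_{\bm A}(h,r,t)=\sum\nolimits_{\ell=1}^n
\tfrac12\,c_{r\ell}\cdot 2\,a_{h\ell}\,b_{t\ell}=G_{hrt}.
\]
The dimension is $2Kn$, and \eqref{eq:onehot} allows
$n=|\mathcal E||\mathcal R|$ for every $\mathbf G$.

Conversely, let $\bm A^\top=\varepsilon\bm A$ with $\varepsilon\in\{\pm1\}$.
Then $|A_{ji}|=|A_{ij}|$ and $\sign(A_{ji})=\varepsilon\sign(A_{ij})$, so
\begin{equation}
g_K(\bm A,\bm r)^\top=\varepsilon\,g_K(\bm A,\bm r)
\qquad\text{for every }\bm r.
\label{eq:eps}
\end{equation}
Thus $f_{\bm A}(t,r,h)=\varepsilon f_{\bm A}(h,r,t)$, and no KG that contains
$(h,r,t)$ but not $(t,r,h)$ can be reproduced.
\end{proof}

\subsection{Proposition~\ref{pr:zyk}}
\label{app:zyk}

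\begin{proof}
If $\bm A^\top=\pm\bm A$, then by \eqref{eq:eps} one of
$g_K(\bm A,\hat{\bm r})$ and $g_K(\bm A,\breve{\bm r})$ is both symmetric and
skew-symmetric, hence zero. So $\bm A^\top\neq\pm\bm A$, and
Proposition~\ref{pr:main} applies.
\end{proof}

\end{document}
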